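\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\BSP}{\texttt{BSP}}
\newcommand{\RSP}{\texttt{RSP}}

\begin{document}
\title[Critical share under proposer lookahead]{The Critical Share of a Transaction Fee Mechanism under Proposer Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a proof-of-stake blockchain, fees compound into stake, unconfirmed bids pass to later blocks, and a miner may know which of the next $L$ blocks are hers. We ask what share of the stake she needs in order to take over the chain. For one strategic miner in a finite irreducible Markov fee market with bounded positive gains, we derive an explicit \emph{critical share}. With probability exponentially close to one in the initial stakes, a miner below it cannot appreciably increase her share, while a miner above it can drive her share to one.

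We then study history-independent mechanisms with block size $B$, block reward $R$ and bids at most $V$ that satisfy user and miner incentive compatibility and side contract proofness under the strict $\gamma$-utility. Fix the probability with which pending bids expire, and let $L\ge1$. If the critical share is positive for every demand, then a block of bids at most $w$ confirms each of them with probability $O(B/\log\frac{V}{Bw+R})$, provided $V>Bw+R$. With unbounded bids nothing can be confirmed. Under the miner utility of Chung and Shi, a new burning second-price auction with a random reserve attains the optimal order for all $w\ge R$, and has critical share at least $1-\varepsilon$ for every $L$.
\end{abstract}

\maketitle

\textit{Key words}: Blockchain, proof of stake, transaction fee mechanism, lookahead, P\'olya urn, incentive compatibility, martingale.

\section{Introduction}

A blockchain sells its limited space one block at a time. Users place bids in a mempool, a miner chooses which bids to include, and a \emph{transaction fee mechanism} (TFM) decides which are confirmed and what is paid. Under proof of stake (PoS), three features tie these successive sales together.
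\begin{itemize}[itemsep=3pt]
\item \emph{Compounding.} A miner's income adds to her stake, and so to her chance of mining again.
\item \emph{Persistence.} A bid that is not confirmed may stay in the mempool, so each miner affects the revenue of her successors.
\item \emph{Lookahead.} Miners may be appointed in advance. Ethereum, for example, appoints them for $32$ slots at a time.
\end{itemize}

The usual requirements on a TFM concern a single block \cite{Rou21,CS23}. They are user incentive compatibility (UIC), miner incentive compatibility (MIC), and proofness against side contracts between the miner and up to $c$ users ($c$-SCP). Chung and Shi \cite{CS23} showed that no nontrivial mechanism with finite blocks has all three. They then used persistence to justify a charge on unconfirmed fake bids and overbids. Under this \emph{strict $\gamma$-utility}, their burning second-price auction has all three properties.

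Tang and Yao \cite{TY23} added compounding. A miner who is paid $p$ per block, while the others are paid $p_h$, has a long-run utility that jumps at $p=p_h$, because any lasting advantage wins her the whole chain. They adapted the auction to this discontinuity, and called the result $\BSP(\theta)$. In their urn model $p$ and $p_h$ are constants. But the persistence that justifies $\gamma>0$ also puts $p_h$ partly in the miner's hands, and with lookahead she knows who inherits the mempool she leaves. This suggests the following question.
\begin{quote}
\emph{What share of the stake does a miner need to take over the chain by choosing what to leave for the next blocks, and which mechanisms make this share large?}
\end{quote}

We answer the first part for one strategic miner in a finite irreducible Markov fee market with bounded positive gains (Theorem \ref{thm:share}). Let a deviation change the expected gain of the $j$-th following block by $d_j$, and let the lookahead be $L$. The threshold is the infimum $\pi_*$ of the shares $\pi$ at which some deviation satisfies
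\[
(1-\pi)\Big(d_0+\sum_{j=1}^L d_j^+\Big)+\pi\sum_{j=1}^L d_j^->0 .
\]
For $L=0$, MIC gives $\pi_*=1$. For $L\ge1$, every nontrivial $\BSP(\theta)$ has $\pi_*=0$, as soon as the demand has two bid levels and the mempool holds more than a block (Proposition \ref{prop:bsp}). A miner with any positive stake can then take over almost surely, without colluding with anyone.

We answer the second part for mechanisms that apply the same rules in every block, when pending bids expire with a fixed probability and $L\ge1$. If bids are unbounded, no nontrivial mechanism has UIC, MIC, $1$-SCP and a positive critical share for every demand (Theorem \ref{thm:upper}). Thus one block of lookahead restores the impossibility that the strict $\gamma$-utility had removed, whatever the value of $\gamma$ and the tick size. If bids are at most $V$ and the miner utility is that of \cite{CS23}, the best confirmation rate for bids of size $w$, with $w$ at least the block reward, is of order
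\[
\frac{1}{1+B^{-1}\log(V/w)},
\]
where $B$ is the block size. One new auction attains this order for all such $w$ and all $L$, with critical share as close to one as desired (Theorem \ref{thm:main} and Corollary \ref{cor:tight}).

The closest earlier results on stake dynamics are those of \cite{TY23} and of Bahrani, Garimidi and Roughgarden \cite{BGR24}, in which each miner's advantage is given in advance. The same is true of the randomly reinforced urn \cite{MPS06}. Strategic behavior and time-varying rewards in the urn are proposed as future directions in \cite{BGR24}. Compounding under block withholding is studied in \cite{FK19}, and the danger of lookahead for consensus in \cite{BN19}. The value of consecutive blocks is well known from multi-block extraction \cite{JWR23,AHW26}. Azouvi et al.\ \cite{AG23} found a share threshold for a specific attack on the base fee of EIP-1559, with shares held fixed and no lookahead. Our threshold covers all adaptive strategies in the model, with compounding. Its second term is akin to Buterin's griefing factor \cite{But18}. Costless harm within one block is studied by Zhang, Park and Wu \cite{ZPW26}.

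Section \ref{sc2} sets up the model and derives the critical share. Section \ref{sc3} proves the negative results, first for $\BSP(\theta)$ and then for general mechanisms. Section \ref{sc4} presents the new auction, and Section \ref{sc5} concludes.

\section{Fee market, strategy and utility}\label{sc2}

\subsection{Strategic behaviors under lookahead}

We follow one miner, and assume that all the others are honest. A state records whatever one block passes to the next, such as a mempool or a base fee.

\begin{definition}[Fee market]\label{def:market}
A fee market has a finite set $\mathcal X$ of states. Each state has a finite set of actions, including the honest action $h$. Each state--action pair $(x,a)$ determines a joint law for the gain $G$ of the block's miner and the next state. We write $r(x,a)$ for the mean gain and $P(x,a,y)$ for the transition probabilities. We assume that
\begin{enumerate}[label=(\roman*)]
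\item $G_-\le G\le G_+$ for constants $0<G_-\le G_+<\infty$;
\item the honest chain $P(\cdot,h,\cdot)$ is irreducible.
\end{enumerate}
The stationary mean of $r(\cdot,h)$ is denoted by $G_h$.
\end{definition}

The gain includes the block reward. Let $M_t$ be the miner's stake before round $t\ge0$, let $H_t$ be the stake of the others, and put $N_t=M_t+H_t$ and $\pi_t=M_t/N_t$. Assume $m:=\min(M_0,H_0)>0$. Let $\xi_t=1$ if block $t$ is hers, and $\xi_t=0$ otherwise. The lookahead is an integer $L\ge0$. The initial state $X_0$ and the appointments $\xi_0,\dots,\xi_{L-1}$ are arbitrary. Given the history $\mathcal F_t$ before round $t$, the round proceeds as follows.
\begin{itemize}[itemsep=3pt]
\item The appointment $\xi_{t+L}$ is drawn, with $\PP(\xi_{t+L}=1\mid\mathcal F_t)=\pi_t$, and is revealed to the miner.
\item If $\xi_t=1$ she chooses an action $A_t$, possibly at random, using all she has seen. If $\xi_t=0$ then $A_t=h$.
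\item The pair $(G_t,X_{t+1})$ is drawn afresh from the law attached to $(X_t,A_t)$, and
\[
M_{t+1}=M_t+\xi_tG_t,\qquad H_{t+1}=H_t+(1-\xi_t)G_t .
\]
\end{itemize}
As in \cite{TY23}, her long-run utility is $\mathcal U=\liminf_{t\to\infty}\E M_t/t$. We say that she \emph{takes over} if $\pi_t\to1$.

Let $f_j(x)$ be the expected gain $j$ blocks after state $x$ under honest play. Thus $f_0=r(\cdot,h)$ and $f_j(x)=\sum_yP(x,h,y)f_{j-1}(y)$. The effects of a single deviation are
\begin{equation}\label{eq:d}
d_0(x,a)=r(x,a)-f_0(x),\qquad d_j(x,a)=\sum_yP(x,a,y)f_{j-1}(y)-f_j(x)\quad(j\ge1).
\end{equation}

\begin{definition}[Critical share]\label{def:crit}
With $z^\pm=\max(\pm z,0)$, set for each pair $(x,a)$
\[
\alpha=d_0+\sum_{j=1}^Ld_j^+,\qquad \beta=\sum_{j=1}^Ld_j^-,\qquad \Gamma(x,a;\pi)=(1-\pi)\alpha+\pi\beta .
\]
The critical share $\pi_*$ is the infimum of the $\pi\in(0,1)$ such that $\Gamma(x,a;\pi)>0$ for some $(x,a)$, with $\inf\emptyset=1$. Explicitly, with $\min\emptyset=1$,
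\begin{equation}\label{eq:crit}
\pi_*=\begin{cases}0&\text{if }\alpha(x,a)>0\text{ for some }(x,a),\\[3pt]
\displaystyle\min_{(x,a):\,\beta>0}\frac{|\alpha|}{|\alpha|+\beta}&\text{otherwise.}\end{cases}
\end{equation}
\end{definition}

Here $\alpha$ is the miner's net profit when she owns exactly those upcoming blocks that the deviation helps, and $\beta$ is the damage done to the rest.

\subsection{Miner's long-run share and utility}

\begin{theorem}\label{thm:share}
There is a constant $C$, depending only on $L$, $G_-$ and $G_+$, such that the following hold in every fee market.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item Let $\pi_0<\pi_*$ and $0<\varepsilon<\pi_*-\pi_0$. Under every strategy,
\[
\PP\big(\pi_t<\pi_0+\varepsilon\text{ for all }t\big)\ge1-Ce^{-\varepsilon^2m/C}.
\]
If $\pi_*=1$, takeover has probability zero for all initial stakes.
\item Let $\pi_0>\pi_*$. There is a strategy, deviating almost surely on a set of blocks of density zero, under which
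\[
\PP\big(\pi_t\to1\text{ and }M_t/t\to G_h\big)\ge1-Ce^{-(\pi_0-\pi_*)^2m/C}.
\]
If $\pi_*=0$, this probability is one for all initial stakes.
\item Let $\mathcal U^*$ be the supremum of $\mathcal U$ over strategies. Fix $\pi_0$ and let $N_0\to\infty$. If $\pi_0>\pi_*$, then $\liminf\mathcal U^*\ge G_h$. If $\pi_0<\pi_*$ and $\alpha(x,a)<0$ whenever $a\ne h$, then $\mathcal U^*\to\pi_0G_h$, and honest play attains this limit.
\end{enumerate}
\end{theorem}

The proof rests on a decomposition of the log-odds $Z_t=\log(M_t/H_t)$. Put
\begin{equation}\label{eq:D}
D_t=\frac{1}{N_t\pi_t(1-\pi_t)}\sum_{j=0}^L(\xi_{t+j}-\pi_t)\,d_j(X_t,A_t).
\end{equation}

\begin{lemma}\label{lem:dec}
Under every strategy, $Z_t=Z_0+\sum_{s<t}D_s+\mathcal E_t$, where $\mathcal E_t$ converges almost surely to a finite limit. Moreover, for some $C=C(L,G_-,G_+)$,
\begin{equation}\label{eq:tail}
\PP\Big(\sup_t|\mathcal E_t|\ge\varepsilon\Big)\le Ce^{-\varepsilon^2m/C},\qquad0<\varepsilon\le1 .
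\end{equation}
\end{lemma}

\begin{proof}
Let $w_t(1)=1/M_t$ and $w_t(0)=-1/H_t$. Equivalently, $w_t(\xi)=(\xi-\pi_t)/(N_t\pi_t(1-\pi_t))$. Give block $t$ the weight $W_t=w_{(t-L)^+}(\xi_t)$, computed at the time of its appointment. Then
\begin{equation}\label{eq:mean}
\E(W_{t+L}\mid\mathcal F_t)=\frac{\pi_t}{M_t}-\frac{1-\pi_t}{H_t}=0 .
\end{equation}

Step 1: pathwise bounds. If the miner has mined $i$ blocks before $t$, then $M_{(t-L)^+}\ge m+G_-(i-L)^+$. The same holds for the others and $H$. Summing over the blocks of each side,
\begin{equation}\label{eq:sq}
\sum_tW_t^2\le\frac{2(L+1)}{m^2}+\frac{2}{mG_-}.
\end{equation}
As $M$ and $H$ are nondecreasing, for $0\le j\le L$ we have
\begin{equation}\label{eq:lag}
|W_{t+j}-w_t(\xi_{t+j})|\le\delta_t:=\frac1{M_{(t-L)^+}}-\frac1{M_t}+\frac1{H_{(t-L)^+}}-\frac1{H_t},
\end{equation}
and $\sum_t\delta_t\le2L/m$ by telescoping. Since $|\log(1+z)-z|\le z^2/2$ for $z\ge0$,
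\begin{equation}\label{eq:log}
|Z_{t+1}-Z_t-w_t(\xi_t)G_t|\le G_+^2W_t^2/2 .
\end{equation}

Step 2: the martingale. Let $\Phi_t=\sum_{j=0}^{L-1}W_{t+j}f_j(X_t)$. By \eqref{eq:d},
\begin{equation}\label{eq:id}
W_tG_t+\Phi_{t+1}-\Phi_t=\sum_{j=0}^LW_{t+j}\,d_j(X_t,A_t)+\eta_t,
\end{equation}
where
\begin{align*}
\eta_t={}&W_{t+L}f_L(X_t)+W_t\big(G_t-r(X_t,A_t)\big)\\
&+\sum_{j=1}^LW_{t+j}\Big(f_{j-1}(X_{t+1})-\sum_yP(X_t,A_t,y)f_{j-1}(y)\Big).
\end{align*}
The first term has mean zero given $\mathcal F_t$, by \eqref{eq:mean}. The others have mean zero given $(\mathcal F_t,\xi_{t+L},A_t)$. So $S_t=\sum_{s<t}\eta_s$ is a martingale, and $|\eta_t|\le2G_+\sum_{j=0}^L|W_{t+j}|$. By \eqref{eq:sq} it is bounded in $L^2$, and hence converges. By \eqref{eq:sq}--\eqref{eq:id}, $\mathcal E_t-S_t$ equals $\Phi_0-\Phi_t$ plus a partial sum of an absolutely convergent series. Also $\Phi_t\to0$ by \eqref{eq:sq}. Thus $\mathcal E_t$ converges.

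Step 3: the tail. We may assume $m\ge1$, since otherwise \eqref{eq:tail} is trivial for $C\ge2$. The bounds above give $C_1=C_1(L,G_-,G_+)$ such that $\sum_t\eta_t^2$, $\sup_t|\eta_t|$ and $\sup_t|\mathcal E_t-S_t|$ are all at most $C_1/m$. Take $\lambda=\varepsilon m/(4C_1)$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, both processes $\exp(\pm\lambda S_t-\lambda^2\sum_{s<t}\eta_s^2)$ are supermartingales. The maximal inequality gives
\[
\PP\Big(\sup_t|S_t|\ge\frac\varepsilon2\Big)\le2\exp\Big(-\frac{\lambda\varepsilon}2+\frac{\lambda^2C_1}m\Big)=2\exp\Big(-\frac{\varepsilon^2m}{16C_1}\Big).
\]
This proves \eqref{eq:tail} when $C_1/m\le\varepsilon/2$. Otherwise $\varepsilon^2m\le2C_1$, and \eqref{eq:tail} is trivial for large $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:share}]
Let $\Omega_\varepsilon=\{\sup_t|\mathcal E_t|<\varepsilon\}$. We use three facts. First, $\pi_t$ is an increasing $\frac14$-Lipschitz function of $Z_t$. Second, $D_t=0$ if $A_t=h$. If $A_t\ne h$ then $\xi_t=1$, so
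\begin{equation}\label{eq:DG}
D_t\le\frac{\Gamma(X_t,A_t;\pi_t)}{N_t\pi_t(1-\pi_t)},
\end{equation}
with equality when $\xi_{t+j}=1_{\{d_j>0\}}$ for $1\le j\le L$. Third,
\begin{equation}\label{eq:lln}
N_t/t\to G_h\quad\text{a.s.\ on the event that }\{t:A_t\ne h\}\text{ has density zero.}
\end{equation}
Indeed, by irreducibility some $\psi$ solves $\psi(x)-\sum_yP(x,h,y)\psi(y)=f_0(x)-G_h$. Then $G_t-G_h+\psi(X_{t+1})-\psi(X_t)$ is a bounded martingale difference plus a bounded term that vanishes when $A_t=h$. The strong law for martingales gives \eqref{eq:lln}.

(i) Work on $\Omega_\varepsilon$. If $\pi_s<\pi_0+\varepsilon$ for all $s<t$, then $D_s\le0$ for these $s$ by \eqref{eq:DG}. Hence $Z_t<Z_0+\varepsilon$ and $\pi_t<\pi_0+\varepsilon$. Induction and \eqref{eq:tail} give the bound. If $\pi_*=1$, then $D_t\le0$ always, so $Z_t$ is almost surely bounded above.

(ii) By \eqref{eq:crit} there is a pair $(x^*,a^*)$ with $\Gamma(x^*,a^*;\pi)>0$ for all $\pi\in(\pi_*,1)$. Put $\zeta_0=1$ and $\zeta_j=1_{\{d_j(x^*,a^*)>0\}}$ for $1\le j\le L$. Whenever $X_t=x^*$ and $(\xi_t,\dots,\xi_{t+L})=\zeta$, let the miner play $a^*$ with probability $1/\log(t+8)\le1/2$. Otherwise she plays $h$. Her deviations have density zero, so by \eqref{eq:lln} it suffices to show $Z_t\to\infty$.

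Work on $\Omega_{\pi_0-\pi_*}$ if $\pi_*>0$, and on the whole space if $\pi_*=0$. In the first case, induction as in (i) gives $D_t\ge0$ and $\pi_t\ge\pi_0-(\pi_0-\pi_*)/4$ for all $t$. In the second case $D_t\ge0$ always. So $Z_t$ has a limit in $(-\infty,\infty]$. If the limit is finite, then $\pi_t$ stays in a compact subset of $(\pi_*,1)$ and $\sum_tD_t<\infty$. Equality in \eqref{eq:DG} and $N_t\le N_0+G_+t$ then give
\begin{equation}\label{eq:few}
\sum_t\frac{1_{\{A_t\ne h\}}}{t+1}<\infty .
\end{equation}

We show that \eqref{eq:few} fails almost surely on $\{\sup_t|Z_t|\le z\}$, for each integer $z$. Let $n_0=L+|\mathcal X|$, and let $I_i$ indicate a deviation in $[in_0,(i+1)n_0)$. At time $t=in_0$ choose a path of the honest chain from $X_t$ to $x^*$, of length $n\in[L,n_0)$. A deviation occurs at time $t+n$ if
\begin{itemize}
\item the next $n$ actions are honest and the state follows this path;
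\item the appointments drawn in rounds $t+n-L,\dots,t+n$ equal $\zeta$;
\item the miner's coin in round $t+n$ selects $a^*$.
\end{itemize}
Since $|Z_{s+1}-Z_s|\le G_+/m$, on $\{|Z_t|\le z\}$ the share is bounded away from $0$ and $1$ throughout these rounds. Multiplying conditional probabilities, on this event
\[
\E(I_i\mid\mathcal F_t)\ge\frac{\kappa}{\log(t+n_0+8)},
\]
with $\kappa>0$ independent of $i$. Hence $\sum_i\E(I_i\mid\mathcal F_{in_0})/(i+1)=\infty$ on $\{\sup_t|Z_t|\le z\}$. By the conditional Borel--Cantelli lemma, a series of uniformly bounded nonnegative adapted variables diverges almost surely where the series of their conditional means diverges. So $\sum_iI_i/(i+1)=\infty$, contradicting \eqref{eq:few}.

(iii) The first claim follows from (ii) and Fatou's lemma. For the second, fix $0<\varepsilon<\pi_*-\pi_0$. For $a\neq h$, the affine function $\Gamma(x,a;\cdot)$ is negative at $0$ and nonpositive at $\pi_*$. So on $\Omega_\varepsilon$ we have $D_t\le-\kappa'1_{\{A_t\ne h\}}/N_t$ for some $\kappa'>0$. If \eqref{eq:few} fails there, then $Z_t\to-\infty$ and $M_t/t\to0$. If it holds, the deviations have density zero by Kronecker's lemma, and $\limsup M_t/t\le(\pi_0+\varepsilon)G_h$ by \eqref{eq:lln}. As $M_t/t$ is bounded, every strategy has
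\[
\mathcal U\le(\pi_0+\varepsilon)G_h+G_+\PP(\Omega_\varepsilon^c).
\]
Honest play has $D_t\equiv0$, and so $\mathcal U\ge(\pi_0-\varepsilon)G_h\PP(\Omega_\varepsilon)$. Let $N_0\to\infty$ and then $\varepsilon\to0$.
\end{proof}

Two special cases illustrate the formula. When $L=0$ we have $\alpha=d_0$ and $\beta=0$. Then $\pi_*=1$ if the honest action maximizes the current expected gain in every state, and $\pi_*=0$ otherwise. Effects on later blocks cancel, however long they last, because they are shared in proportion to stake. With a single state this is the takeover at $p>p_h$ found in \cite{TY23}.

An interior threshold appears in a stylized version of EIP-1559 with $L=1$. Let the burned base fee $\varphi(e)>0$ increase with a level $e\in\{0,\dots,\bar e\}$, $\bar e\ge1$, and let each transaction tip $\tau>0$. In each round a fresh number $n\in\{0,\dots,B\}$ of users is willing to pay. Its law has full support, and its mean falls by $s\in(0,1]$ per level. Unserved users leave. The level moves by the number of included transactions minus an integer target $T$, where $0<T<B$, and is truncated to its range. Take a block reward $R>B\varphi(\bar e)$, so that gains are positive.

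Honest play includes all $n$ users. Including $i\le n$ of them and $i'$ fake transactions gives
\[
d_0=-\tau(n-i)-\varphi(e)i',\qquad -s\tau i'\le d_1\le s\tau(n-i).
\]
Thus $\alpha\le-\varphi(0)i'$ and $\beta\le s\tau i'$, with equality for $e=0$, $n=i=T$ and $i'=1$. Therefore
\[
\pi_*=\frac{\varphi(0)}{\varphi(0)+s\tau}.
\]
The critical deviation is to pad one's own block so as to raise a rival's base fee. It goes in the opposite direction from the empty-block attack of \cite{AG23}.

\section{Burning second-price auction and a general bound}\label{sc3}

We now specialize to the mechanisms of \cite{CS23,TY23}, with block size $B$ and block reward $R>0$. The admissible bids and values are all nonnegative reals up to $V$, or all multiples of a tick $\Delta$ up to $V$. We allow $V=\infty$.

The inclusion rule sees only the amounts of the pending bids. The confirmation, payment and revenue rules see only the amounts in the block. All four may be randomized, and are the same in every block. A confirmed bid pays between zero and its amount, and an unconfirmed bid pays nothing. The miner's revenue lies between zero and the total payment.

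Fix $\gamma\in(0,1]$. Under the strict $\gamma$-utility, a bid $b$ with value $v$ yields $v$ minus its payment if confirmed, and $-\gamma(b-v)^+$ otherwise. Fake bids have value zero. The miner's \emph{return} $p$ is the expectation of her revenue plus the yield of her fake bids. Let $p_h$ be her return when she and any colluding users are honest. There are two conventions for her utility.
\begin{itemize}[itemsep=3pt]
\item The \emph{linear} convention \cite{CS23}: her utility is $p$.
\item The \emph{discontinuous} convention \cite{TY23}: it is $0$, $\pi_0(p_h+R)$ or $p+R$, according as $p<p_h$, $p=p_h$ or $p>p_h$.
\end{itemize}
UIC, MIC and $c$-SCP say that honesty maximizes the expected utility of a user, of the miner, and of the miner together with one to $c$ users, whatever the other bids are. Deviations may misreport and inject fake bids. If the miner takes part, they may also use any block.

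\begin{definition}[Demand]\label{def:demand}
A demand consists of a finite set of positive admissible bid levels, a capacity $n$, a survival probability $\sigma\in(0,1)$, and an arrival law. A mempool is a multiset of at most $n$ bids at these levels, and the arrival law gives positive mass to every mempool. After a block, the confirmed bids leave and each other bid survives independently with probability $\sigma$. Then an independent batch arrives, and the $n$ highest bids are kept.
\end{definition}

A mechanism and a demand form a fee market whose states are the mempools. Users bid their values. The actions are the honest rule and all blocks of pending bids, and the gain is $R$ plus the revenue. One may add finitely many blocks with fake bids, provided gains stay bounded away from zero. As in the strict $\gamma$-utility, fake bids are charged at once, and they do not enter the state. Our results hold for any such addition.

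Recall $\BSP(\theta)$ from \cite{TY23}. It has a fixed integer $k$ with $\frac{2c}{2c+1}B\le k<B$. It includes the highest bids $b_1\ge\dots\ge b_B$, padded with zeros. It confirms $\lfloor\theta k/c\rfloor$ of the first $k$, chosen uniformly, at the price $b_{k+1}$. In the nontrivial case $\lfloor\theta k/c\rfloor\ge1$, the miner receives $\theta(b_{k+1}+\dots+b_B)$.

\begin{proposition}\label{prop:bsp}
Let $L\ge1$ and $\lfloor\theta k/c\rfloor\ge1$. For every demand with at least two bid levels and capacity greater than $B$, $\BSP(\theta)$ has critical share zero.
\end{proposition}

\begin{proof}
Take levels $w<v$, and a mempool with one bid $v$ and $B$ bids $w$. Let the miner leave out $v$ and include the other $B$ bids. Her revenue is still $\theta(B-k)w$, so $d_0=0$.

Couple this block with the honest one by confirming the same positions. If position $1$ is not confirmed, the remaining mempools agree. If it is confirmed, which has positive probability, they differ only in that one bid $w$ is replaced by $v$. This never lowers the next revenue. With positive probability only that bid survives, and the arriving batch is exactly $k$ bids $v$. The next revenue is then $\theta v$ instead of $\theta w$. So $\alpha\ge d_1>0$.
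\end{proof}

No choice of $\theta$ or of the tick avoids this. The next theorem shows that the obstruction comes from the three properties themselves. SCP forces the miner to be paid well when high bids are many. Unless a lone high bid also pays well, she saves it for her next block. UIC limits how long a lone bid can keep paying a fixed fraction of its value as that value grows.

\begin{theorem}\label{thm:upper}
Let $L\ge1$ and $\sigma\in(0,1)$. Suppose a mechanism satisfies UIC, MIC and $1$-SCP under either convention, and has $\pi_*>0$ for every demand with survival probability $\sigma$. Let $w>0$ be admissible, with $Q:=Bw+R<V$. In any block whose bids are all at most $w$, each bid is confirmed with probability at most
\begin{equation}\label{eq:upper}
\frac{28(B+1)}{\sigma\log_2(V/Q)}.
\end{equation}
If $V=\infty$, no bid is ever confirmed.
\end{theorem}

\begin{proof}
Suppose some bid in such a block is confirmed with probability $\chi>0$. Let $q(v)$ and $p(v)$ be the confirmation probability and expected payment of a bid $v$ that is alone in the mempool. Put $y(v)=q(v)-p(v)/v\in[0,1]$. Let $\mu_n(v)$ be the expected honest revenue from $n$ bids $v$. Then $\mu_0=0$ and $\mu_1(v)\le p(v)$. Below, $v\ge2Q/\chi$ is admissible and $\bar y(v)=\max(\chi,y(v))$.

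Step 1: collusion. Whatever the other bids are, the miner and one user of value $v$ can secure the joint utility
\begin{equation}\label{eq:secure}
v\bar y(v)-Bw .
\end{equation}
Indeed, they get at least $vy(v)$ by ignoring all other bids. They get at least $\chi v-Bw$ by reproducing the given block, with the user supplying the distinguished bid and the miner faking the rest. Here the user does not overbid, and each bid costs at most $w$. These bounds also hold under the discontinuous convention, where the miner's utility is nonnegative.

Under both conventions an honest miner's utility is at most her expected revenue plus $R$. If the user is alone, the honest joint utility is therefore at most $vq(v)+R$. Next crowd the mempool, as in the impossibility proof of \cite{CS23}. Among $n\ge B$ users of value $v$, one is confirmed with probability at most $B/n$. His honest joint utility with the miner is at most $\mu_n(v)+R+Bv/n$. Any block made from $n$ bids $v$ can be made from $B$ of them, so MIC gives $\mu_n(v)\le\mu_B(v)$. Apply $1$-SCP to both cases and let $n\to\infty$. Then $vq(v)$ and $\mu_B(v)$ are both at least $v\bar y(v)-Q$. Since $Q\le\chi v/2$,
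\begin{equation}\label{eq:big}
q(v)\ge\bar y(v)/2,\qquad\mu_B(v)\ge v\bar y(v)/2 .
\end{equation}

Step 2: withholding. Take the demand with the single level $v$, capacity $B$, and a number of arrivals uniform on $\{0,\dots,B\}$. When one bid is pending, let the miner submit the empty block. Then $d_0=-\mu_1(v)\ge-p(v)$. The probability that the bid is carried over rises by $\sigma q(v)$. With $\lambda=\sigma/(B+1)$,
\[
d_1=\lambda q(v)\sum_{j=0}^B\big(\mu_{\min(j+1,B)}(v)-\mu_j(v)\big)=\lambda q(v)\mu_B(v).
\]
As $\pi_*>0$, we have $d_0+d_1\le\alpha\le0$. By \eqref{eq:big}, $p(v)/v\ge\lambda\bar y(v)^2/4$.

Step 3: truthfulness. Suppose $2v\le V$. A lone user of value $2v$ may bid $v$, so UIC gives $2vy(2v)\ge2vq(v)-p(v)$. Hence
\begin{equation}\label{eq:ric}
y(2v)\ge y(v)+\frac{p(v)}{2v}\ge y(v)+\frac\lambda8\,\bar y(v)^2 .
\end{equation}
Let $v_0$ be the least of $w,2w,4w,\dots$ that is at least $2Q/\chi$, so that $v_0<4Q/\chi$. Let $I$ be the number of integers $i\ge0$ with $2^iv_0\le V$. The corresponding values $y(2^iv_0)$ increase and lie in $[0,1]$.

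Cover $[0,1]$ by $[0,\chi)$ and the intervals $[2^j\chi,2^{j+1}\chi)$ with $j\ge0$ and $2^j\chi\le1$. In such an interval, of length $\ell\le1$, the steps in \eqref{eq:ric} are at least $\lambda\ell^2/8$. So it contains at most $1+8/(\lambda\ell)\le9/(\lambda\ell)$ of the values. Summing gives $I\le27/(\lambda\chi)$. In particular $V$ is finite, and $V<2^Iv_0$. Therefore
\[
\log_2\frac VQ\le\frac{27}{\lambda\chi}+2+\log_2\frac1\chi\le\frac{27}{\lambda\chi}+\frac2\chi\le\frac{28}{\lambda\chi},
\]
where we used $\lambda\le1/2$. This is \eqref{eq:upper}.
\end{proof}

Combine this with Theorem \ref{thm:share}(ii). For unbounded bids, every nontrivial mechanism with the three properties admits a demand under which an arbitrarily small miner takes over almost surely. She needs only to know whether the next block is hers.

It matters that the rules are the same in every block. Running an MIC auction once every $L+1$ blocks, and confirming nothing in between, makes $d_1=\dots=d_L=0$ and $\pi_*=1$. But this divides the capacity of the chain by $L+1$. For bounded bids, the next section gives a remedy whose cost stays bounded as $L$ grows.

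\section{Burning second-price auction with random reserve}\label{sc4}

In this section $V<\infty$, $B\ge2$, and the miner's one-block utility is linear. The proof of Theorem \ref{thm:upper} suggests two changes to the auction. A lone bid should pay something, which we arrange by a random reserve, a standard device in prior-free auction design. The law of the reserve solves a continuous version of \eqref{eq:ric}. Also, no single bid should carry much of the revenue, which we arrange by drawing $k$ at random.

\begin{definition}[Random reserve auction]\label{def:rsp}
For $\theta\in(0,1]$, let $F(0)=0$ and
\[
F(v)=\frac{\theta}{1+B^{-1}\log(V/v)},\qquad0<v\le V .
\]
The mechanism $\RSP(\theta)$ has the following rules.
\begin{itemize}[itemsep=3pt]
\item Inclusion rule: Include the $B$ highest bids. The blockchain sorts the block as $b_1\ge\dots\ge b_B$, padding with zeros and breaking ties at random.
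\item Confirmation rule: After the block is submitted, draw $k$ uniformly from $\{1,\dots,B-1\}$. Independently draw $\rho\in(0,V]\cup\{\infty\}$ with $\PP(\rho\le v)=F(v)$. Confirm those of $b_1,\dots,b_k$ that are at least $\rho$.
\item Payment rule: Each confirmed bid pays $\max(\rho,b_{k+1})$.
\item Miner's revenue: The miner receives $\rho$ for each confirmed bid, plus $c_k(b_{k+1}-\rho)^+$, where $c_k=\min(c,k)$. The rest is burned.
\end{itemize}
\end{definition}

If $b_{k+1}>\rho$, then $k$ bids are confirmed. So the revenue never exceeds the payments.

\begin{theorem}\label{thm:main}
Let $\varepsilon,\sigma\in(0,1)$ and
\begin{equation}\label{eq:theta}
\theta\le\overline\theta:=\min\left(\frac\gamma{c+2},\ \frac{\varepsilon(1-\sigma)}{6c\sigma}\right).
\end{equation}
Then $\RSP(\theta)$ satisfies UIC, MIC and $c$-SCP under the strict $\gamma$-utility with the linear convention. Its critical share is at least $1-\varepsilon$ for every lookahead $L$ and every demand with survival probability at most $\sigma$.
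\end{theorem}

No tick is required, and $\overline\theta$ does not depend on $B$, $V$, $R$, $L$ or the arrival law. Before proving the theorem, we note that it matches Theorem \ref{thm:upper}.

\begin{corollary}\label{cor:tight}
Let $L\ge1$, and let $w\ge R$ be admissible. Consider the mechanisms that satisfy UIC, MIC and $c$-SCP under the linear convention, and have $\pi_*\ge1-\varepsilon$ for every demand with survival probability $\sigma$. Let $\mathcal T(w)$ be the supremum, over these mechanisms, of the expected fraction confirmed from a mempool of $B$ bids $w$. Then
\[
\frac{\overline\theta/2}{1+B^{-1}\log(V/w)}\le\mathcal T(w)\le\frac{126/\sigma}{1+B^{-1}\log(V/w)}.
\]
\end{corollary}

\begin{proof}
As $\E k=B/2$, $\RSP(\overline\theta)$ confirms the expected fraction $F(w)/2$. For the upper bound put $\ell=B^{-1}\log(V/w)$. If $\ell\le2$, use $\mathcal T\le1$. If $\ell>2$, then $Q\le(B+1)w\le e^Bw$ gives $\log_2(V/Q)\ge B\ell/2$. So \eqref{eq:upper} is at most $84/(\sigma\ell)\le126/(\sigma(1+\ell))$.
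\end{proof}

Thus, for fixed $c,\gamma,\sigma,\varepsilon$, a constant confirmation rate is possible exactly when $V/w$ is at most exponential in the block size.

We prove Theorem \ref{thm:main} in three lemmas. Define
\[
u(v)=\E(v-\rho)^+=\int_0^vF(t)\,dt,\qquad g(v)=\E[\rho;\rho\le v]=\int_0^vtF'(t)\,dt .
\]
Integration by parts and differentiation give
\begin{equation}\label{eq:ug}
vF(v)=g(v)+u(v),\qquad g'(v)=vF'(v)=\frac{F(v)^2}{\theta B}\le\frac{F(v)}B\le\theta .
\end{equation}
Given $k$, a bid $b_i$ with $i\le k$ pays $g(b_i)+u(b_{k+1})$ in expectation. The expected revenue is
\begin{equation}\label{eq:rev}
\sum_{i\le k}g(b_i)+c_k\,u(b_{k+1}).
\end{equation}

\begin{lemma}[UIC]\label{lem:uic}
$\RSP(\theta)$ satisfies UIC for every $\theta$.
\end{lemma}

\begin{proof}
Fix $k$ and $\rho$, and let $z$ be the $k$-th highest bid of the other users. If the real bid of a user with value $v$ is confirmed, it pays at least $\max(\rho,z)$. Fake bids and unconfirmed overbids yield nothing positive. So his utility is at most $(v-\max(\rho,z))^+$, and the truthful bid attains this.
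\end{proof}

The next lemma also bounds from below what a deviation loses. We need that bound for the critical share. Let $v_1\ge v_2\ge\cdots$ be the users' values, padded with zeros. For a user outside the coalition we take his bid as his value. Given a block and $k$, let $a_1\ge\dots\ge a_k$ be the values of the bids in its first $k$ positions, with zero for fake bids and padding. Then $a_i\le v_i$.

\begin{lemma}[MIC and $c$-SCP]\label{lem:scp}
Let $\theta\le\gamma/(c+2)$. Consider the miner with a set $\mathcal C$ of at most $c$ users, possibly empty. Given $k$, any deviation lowers their expected joint utility by at least
\begin{equation}\label{eq:loss}
\sum_{i\le k}\big(g(v_i)-g(a_i)\big)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ug} and \eqref{eq:rev}, the honest joint utility is $\sum_{i\le k}g(v_i)+J$, where
\[
J=c_k\,u(v_{k+1})+\sum_{i\in\mathcal C}\big(u(v_i)-u(v_{k+1})\big)^+ .
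\]
Take any deviating block $b$, and condition on the breaking of ties. Put $z=b_{k+1}$. Let $\omega$ be the sum of $(\text{bid}-\text{value})^+$ over the first $k+1$ positions. Each bid stays unconfirmed with probability at least $1-\theta$, so the coalition's expected $\gamma$-charges are at least $\gamma(1-\theta)\omega$. One of the first $k+1$ bids has value at most $v_{k+1}$. Hence $z\le v_{k+1}+\omega$, and
\begin{equation}\label{eq:z}
u(z)\le u(v_{k+1})+\theta\omega .
\end{equation}

For a position $i\le k$, take its term $g(b_i)$ in \eqref{eq:rev}. If the coalition owns the bid, add the expected value received minus the expected payment. There are three cases.
\begin{itemize}[itemsep=3pt]
\item An outside bid or padding, of value $v$, gives $g(v)$.
\item A fake bid gives $-u(z)\le g(0)$.
\item A member of $\mathcal C$ with value $v$ gives $vF(b_i)-u(z)$. Since $vF'(t)\le\theta$ for $t\ge v$, this is at most $g(v)+u(v)-u(z)+\theta(b_i-v)^+$.
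\end{itemize}
Let $\mathcal C'$ be the set of members whose real bids are in the first $k$ positions, so $|\mathcal C'|\le c_k$. The joint utility is at most
\[
\sum_{i\le k}g(a_i)+\big(c_k-|\mathcal C'|\big)u(z)+\sum_{i\in\mathcal C'}u(v_i)+\big(\theta-\gamma(1-\theta)\big)\omega .
\]
By \eqref{eq:z} this is at most $\sum_{i\le k}g(a_i)+J+\big((c+1)\theta-\gamma(1-\theta)\big)\omega$. The coefficient of $\omega$ is nonpositive, because $(c+2)\theta\le\gamma\le1$.
\end{proof}

\begin{lemma}[Effect on later blocks]\label{lem:future}
Let $\theta\le\gamma/(c+2)$. For every demand with survival probability $\sigma$, every mempool $x$ and every action $a$,
\[
|d_j(x,a)|\le6c\,\theta\,\sigma^j\,|d_0(x,a)|,\qquad j\ge1 .
\]
\end{lemma}

\begin{proof}
For finite multisets of bids, sorted in decreasing order and padded with zeros, put
\begin{equation}\label{eq:dist}
\dist(x,x')=\sum_i|u(x_i)-u(x_i')|=\int_0^VF(t)\,\big|\#\{i:x_i>t\}-\#\{i:x_i'>t\}\big|\,dt .
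\end{equation}
The integral shows that pairing the entries in any other order gives an upper bound, and that adding the same bids to both sides changes nothing. The sum shows that keeping the $n$ highest bids does not increase the distance.

Step 1: revenue. Average \eqref{eq:rev} over $k$. The $i$-th bid contributes $\PP(k\ge i)\,g(x_i)$ plus a multiple of $u(x_i)$, with coefficient at most $c/(B-1)$. Since $g'\le u'/B$, the function $f_0$ is Lipschitz for $\dist$ with constant $1/B+c/(B-1)\le3c/B$.

Step 2: honest transitions. Couple two mempools by using the same $k$ and $\rho$, and pair their bids by rank. Replace confirmed bids by zeros. Pairs of rank greater than $k$ are unchanged. A pair $w\le v$ of rank at most $k$ then contributes, in expectation,
\begin{equation}\label{eq:pair}
\big(1-F(v)\big)\big(u(v)-u(w)\big)+\big(F(v)-F(w)\big)u(w).
\end{equation}
For $t\ge w$ we have $u(w)\le tF(t)$, and $tF'(t)\le F(t)$ by \eqref{eq:ug}. So the last term is at most $\int_w^vF^2\le F(v)(u(v)-u(w))$. Hence \eqref{eq:pair} is at most $u(v)-u(w)$.

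Now let paired bids survive together, and use the same arrivals. The expected distance between the next mempools is at most $\sigma\dist(x,x')$. By induction, $f_j$ is Lipschitz with constant $3c\sigma^j/B$.

Step 3: the deviation. Start from $x=(v_1,v_2,\dots)$, and use the same $k$ and $\rho$ for the honest and the deviating block. The first removes the bids $v_i\ge\rho$ with $i\le k$. The second removes the bids $a_i\ge\rho$ with $i\le k$. By the integral in \eqref{eq:dist}, the distance between what remains equals the distance between what is removed. As $a_i\le v_i$, its expectation given $k$ is
\[
\sum_{i\le k}\big(u(v_i)F(v_i)-u(a_i)F(a_i)\big).
\]
By \eqref{eq:ug}, $(uF)'=F^2+uF'\le2F^2=2\theta Bg'$. So this sum is at most $2\theta B$ times \eqref{eq:loss}. By Lemma \ref{lem:scp} with $\mathcal C=\emptyset$, its average over $k$ and the tie-breaking is at most $2\theta B|d_0|$.

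Couple survival and arrivals as in Step 2. The next mempools are then at expected distance at most $2\sigma\theta B|d_0|$. Multiplying by the Lipschitz constant $3c\sigma^{j-1}/B$ of $f_{j-1}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:uic} and \ref{lem:scp} give the three properties, and $d_0\le0$. By Lemma \ref{lem:future} and \eqref{eq:theta}, $\sum_{j\ge1}|d_j|\le\varepsilon|d_0|$. For $\pi\le1-\varepsilon$ and any $L$,
\[
\Gamma(x,a;\pi)\le-(1-\pi)|d_0|+\sum_{j=1}^L|d_j|\le0 .
\]
Hence $\pi_*\ge1-\varepsilon$.
\end{proof}

\section{Conclusions}\label{sc5}

We have extended the long-run model of \cite{TY23} to finite fee markets in which one block affects the next. The outcome is governed by the critical share \eqref{eq:crit}. Without lookahead, MIC alone rules out a takeover. With lookahead, a history-independent mechanism that has the three standard properties and a positive critical share for every demand must bound its bids, or confirm nothing. For bounded bids and the linear convention, the random reserve auction has the best confirmation rate, up to constants, for bids at least the block reward.

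Several questions remain. Above the critical share we prove only the asymptotic lower bound $G_h$ on the miner's utility, and its exact value is open. The constants in Corollary \ref{cor:tight} drift apart as $\sigma\to1$, so the case of bids that never expire is unresolved. We do not claim $c$-SCP for $\RSP(\theta)$ under the discontinuous convention. Finally, our miner acts alone over time, and only in her own blocks. It would be of interest to allow several strategic miners, or users who time their bids.

\end{document}
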